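# Approximately Efficient Solutions for Convex Vector Optimization Problems without Compact Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tanaka's lower ε-approximately efficient points in a Banach space ordered by a normal cone $C$ with constant $\kappa$. Let $\chi(A)$ be the infimum of the errors with which a set $A$ is dominated by its own finite subsets. If $\mathbf{cl}(A+C)$ is convex, we prove that such points exist for every $\varepsilon>\kappa\chi(A)$, and we estimate how well they dominate $A$. Both bounds are best possible. If $A$ is the union of a compact set and finitely many convex sets, then $A$ is dominated, to every accuracy, by finitely many approximately efficient points if and only if $\chi(A)=0$. No compact section and no infimal point is assumed to exist. The equivalence fails for every cone that is not normal, and it can fail for countable unions of convex sets.

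**Key Words.** Vector optimization, approximately efficient solutions, domination property, normal cone, measure of noncompactness, Brouwer's theorem.

## 1. Introduction

Existence theorems for efficient points usually rest on some compactness or completeness of the set with respect to the ordering cone; see [2, 11], and [4, 9] for recent work on cone compactness. One expects approximate solutions to exist under weaker conditions. Several concepts of such solutions are in use [7, 10, 12]. We follow Tanaka [15], whose concept was carried over to set optimization in [13]. A point $x\in A$ is *lower ε-approximately efficient* if its section $A\cap(x-C)$ lies in the ball $B_\varepsilon(x)$. We write $B_\varepsilon$ for $B_\varepsilon(0)$.

Tanaka's domination theorem [15, Theorem 3.1] concerns an acute cone $C$, that is, one with pointed closure. It assumes that

$$\mathbf{cl}A\subset \mathbf{Inf_s}A+\mathbf{cl}C, \tag{1.1}$$

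where $\mathbf{Inf_s}A$ is the set of efficient points of $\mathbf{cl}A$ with respect to $\mathbf{cl}C$. It also assumes that, for some $y_0$ and $r>0$,

$$\mathbf{cl}A\cap(y_0-\mathbf{cl}C)\ \text{is compact},\qquad A\cap(\mathbf{Inf_s}A+B_r)\subset y_0-\mathbf{cl}C. \tag{1.2}$$

For $0<\varepsilon\le r$, it gives a set $P(\varepsilon)$ of lower ε-approximately efficient points such that

$$A\subset P(\varepsilon)+B_\varepsilon+C, \tag{1.3}$$

and $P(\varepsilon)$ is finite if $\mathbf{Inf_s}A$ is compact.

A known way to avoid compactness is to restrict the cone. Németh [12] ties the existence of approximately efficient points to regularity of the cone. Han [8] obtains points that are optimal with respect to an improvement set when some continuous linear functional has a positive infimum on that set. For the set $C\setminus B_\varepsilon$, this condition means that $C$ has a bounded base. Under such assumptions, a descent by steps of length at least ε must stop. The natural cones of $C[0,1]$, $\ell^\infty$ and $L^\infty$ are normal, but they are not regular and have no bounded base.

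This leaves three questions. First, (1.3) with finite sets $P(\varepsilon)$ plainly requires that $A$ be dominated to every accuracy by *some* finite subsets. Is this also sufficient? Secondly, what can be said when finite subsets dominate $A$ only up to a positive error $\chi(A)$? Thirdly, for which cones are such results true?

We answer these questions when $\mathbf{cl}(A+C)$ is convex. For a normal cone, the necessary condition is sufficient. This remains true for the union of a compact set and finitely many convex sets, and the existence of points of $\mathbf{Inf_s}A$ becomes a conclusion (Theorem 3.2). For convex $\mathbf{cl}(A+C)$ and a normal cone we also obtain sharp bounds when $\chi(A)>0$ (Theorems 2.1 and 3.1). Normality is necessary (Theorem 3.3). Tanaka's domination theorem is recovered for all acute cones, with $P(\varepsilon)$ always finite (Corollary 3.1).

Under our hypotheses a descent need not stop, so a different argument is needed. We show that if every point of a convex set can be improved by a certain amount, then almost the same improvement can be chosen continuously over any finite-dimensional family of points (Lemma 2.1). We combine this with Brouwer's theorem and a one-sided form of Schauder's projection [14]. That last step is classical, and the resulting bound is analogous to the minimal displacement estimates of Furi and Martelli [6]. To our knowledge, Lemma 2.1 and the existence theorems for convex sets that follow from it are new.

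Section 2 contains the terminology and the existence theorem, and Section 3 treats domination and sharpness. In Section 4 we express the condition $\chi(A)=0$ by linear functionals and compare it with compactness conditions.

## 2. Existence of Approximately Efficient Points

Let $X$ be a real Banach space and $C\ni0$ a convex cone. Balls are open. For a nonempty set $A\subset X$ and $\varepsilon>0$, put, as in [15],

$$\mathbf{proxmin}_C(A\mid\varepsilon):=\{x\in A\mid A\cap(x-C)\subset B_\varepsilon(x)\},$$

$$\mathbf{Inf_s}A:=\{x\in\mathbf{cl}A\mid \mathbf{cl}A\cap(x-\mathbf{cl}C)=\{x\}\}.$$

The elements of the second set are called *strictly infimal*. The cone is *normal with constant* $\kappa\ge1$ if $\|c\|\le\kappa\|c+c'\|$ for all $c,c'\in C$. Normality is assumed only where it is stated.

The function

$$q(x):=\inf_{c\in C}\|x+c\|$$

is sublinear and 1-Lipschitz, and it vanishes exactly on $-\mathbf{cl}C$. We have $q(y-x)<r$ if and only if $x\in y+B_r+C$. If $C$ is normal with constant $\kappa$, then

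$$\|c\|\le\kappa\, q(c)\quad(c\in C),\qquad \|x\|\le(2\kappa+1)\max\{q(x),q(-x)\}\quad(x\in X). \tag{2.1}$$

The first inequality restates the definition. The second follows from $\|x\|\le\|x+c\|+\|c\|$ and $\|c\|\le\kappa(\|x+c\|+\|-x+c'\|)$, where $c,c'\in C$.

The convex sets $V_r(x):=\{y\in X\mid q(y-x)<r\}$ form a base of a topology, whose open and closed sets we call *$q$-open* and *$q$-closed*. Other topological terms refer to the norm unless we say otherwise. The $q$-closure of $A$ is

$$A^\uparrow:=\mathbf{cl}(A+C)=\Big\{x\in X\ \Big|\ \inf_{a\in A}q(a-x)=0\Big\}.$$

It is convex whenever $A$ or $A+C$ is convex.

**Definition 2.1.** For a nonempty set $A\subset X$ and $x\in A^\uparrow$, define

$$\chi(A):=\inf\{r>0\mid A\subset F+B_r+C\ \text{for some finite } F\subset A\},$$

$$g_A(x):=\inf_{\tau>0}\ \sup\{q(x-y)\mid y\in A\cap V_\tau(x)\}.$$

Both quantities may be $+\infty$.

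The number $\chi(A)$ is a one-sided measure of noncompactness, finite for every bounded set. The condition $\chi(A)=0$ is precompactness for the asymmetric seminorm $q$, a property that is not inherited by subsets; see [3]. The number $g_A(x)$ measures how much $x$ can be improved when an arbitrarily small deterioration is tolerated. For a normal cone and $x\in A$, the equality $g_A(x)=0$ is strict efficiency in the sense of Bednarczuk [1].

**Proposition 2.1.** *Let $A\subset X$ be nonempty, $E:=A^\uparrow$, and let $U$ be $q$-open.*

(i) *We have $\chi(E)=\chi(A)$ and $g_E=g_A$ on $E$. Also, $\sup_{y\in E}q(x-y)=\sup_{y\in A}q(x-y)$ for all $x\in X$.*

(ii) *If $g_A(x)<\eta$ for some $x\in E\cap U$, then $g_A(p)<\eta$ for some $p\in A\cap U$.*

(iii) *We have $g_{A\cap U}=g_A$ on $A\cap U$.*

(iv) *Let $C$ be normal with constant $\kappa$. If $x\in A$ and $\kappa g_A(x)<\varepsilon$, then $x\in\mathbf{proxmin}_C(A\mid\varepsilon)$. If $x\in\mathbf{cl}A$ and $g_A(x)=0$, then $x\in\mathbf{Inf_s}A$.*

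**Proof.** (i) For $y\in E$ and $\sigma>0$ there is $a\in A$ with $q(a-y)<\sigma$. Then, for all $x\in X$,

$$q(x-y)<q(x-a)+\sigma,\qquad q(a-x)<q(y-x)+\sigma.$$

By the first inequality, a finite set that dominates $A$ with error $r$ dominates $E$ with error $r+\sigma$. By the second, a finite dominating subset of $E$ can be moved into $A$ at an extra error $\sigma$. Hence $\chi(E)=\chi(A)$. The first inequality also gives the equality of the suprema. If $y\in V_\tau(x)$, then $a\in V_\tau(x)$ for small $\sigma$, and so $g_E=g_A$ as well.

(ii) Choose $\tau>0$ and $s<\eta$ such that $q(x-y)\le s$ for all $y\in A\cap V_\tau(x)$. There is $p\in A\cap U$ with $q(p-x)<\min\{\tau/2,\eta-s\}$. Then $V_{\tau/2}(p)\subset V_\tau(x)$, so $g_A(p)\le q(p-x)+s<\eta$.

(iii) If $x\in U$, then $V_\tau(x)\subset U$ for small $\tau$.

(iv) If $y\in\mathbf{cl}A\cap(x-\mathbf{cl}C)$, then $y\in E$ and $q(y-x)=0$. Hence $q(x-y)\le g_E(x)=g_A(x)$. Both assertions now follow from (2.1). ∎

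The next lemma is the main step. A partition of unity does not prove it, because the average of $n$ improvements of size $\gamma$ may have size only $\gamma/n$, as the unit vectors of $\ell^\infty$ show. Instead, we repeatedly improve suitable averages, until of any two neighboring improvements one nearly contains the other.

**Lemma 2.1.** *Let $D\subset X$ be nonempty and convex, let $\gamma>0$, and suppose that $g_D(x)>\gamma$ for all $x\in D$. For every integer $k\ge0$, every continuous $\varphi:[0,1]^k\to D$ and every $\tau>0$, there is a continuous $\psi:[0,1]^k\to D$ such that, pointwise,*

$$q(\psi-\varphi)\le\tau,\qquad q(\varphi-\psi)\ge\gamma-\tau. \tag{2.2}$$

**Proof.** We use induction on $k$. For $k=0$ the assertion follows from the definition of $g_D$.

Let $k\ge1$ and $T:=[0,1]^{k-1}$. Let $\mathcal D$ be the convex set of continuous maps from $T$ to $D$. Inequalities involving such maps are understood pointwise. Choose an integer $N\ge1$, and then $\sigma>0$, such that

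$$\gamma/N+(2N+3)\sigma\le\tau. \tag{2.3}$$

Fix $b\in\mathcal D$ for the moment, and write $\bar u:=u-b$. For $e>0$, call $u\in\mathcal D$ *$e$-good* if

$$q(\bar u)\le e,\qquad q(-\bar u)\ge\gamma-e.$$

Call an ordered pair $(u,v)$ of $e$-good maps an *$(n,e)$-link* if

$$q\Big(\bar v-\frac{n-1}{n}\,\bar u\Big)\le e.$$

Any two $e$-good maps form a $(1,e)$-link.

*Step 1. If $(u,v)$ is an $(n,e)$-link, there is $z\in\mathcal D$ such that $(u,z)$ and $(v,z)$ are $(n+1,e+\sigma)$-links.*

Put $w:=(u+nv)/(n+1)\in\mathcal D$. Then $q(\bar w)\le e$, and

$$\bar w-\frac{n}{n+1}\,\bar u=\frac{n}{n+1}\Big(\bar v-\frac{n-1}{n}\,\bar u\Big),\qquad \bar w-\frac{n}{n+1}\,\bar v=\frac{1}{n+1}\,\bar u. \tag{2.4}$$

So $q$ is at most $e$ at both left-hand sides. The induction hypothesis gives $z\in\mathcal D$ with $q(z-w)\le\sigma$ and $q(w-z)\ge\gamma-\sigma$. Then

$$q(\bar z)\le e+\sigma,\qquad q(-\bar z)\ge q(w-z)-q(\bar w)\ge\gamma-\sigma-e,$$

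so $z$ is $(e+\sigma)$-good. Replacing $\bar w$ by $\bar z$ on the left-hand sides of (2.4) increases $q$ by at most $\sigma$. This gives the two links.

*Step 2. If $(u,v)$ is an $(N,e)$-link and $w=(1-\lambda)u+\lambda v$ with $0\le\lambda\le1$, then*

$$q(\bar w)\le e,\qquad q(-\bar w)\ge\gamma-\gamma/N-2e. \tag{2.5}$$

The first inequality follows from the convexity of $q$. With $\theta:=1-\lambda/N$ we have

$$-\theta\bar u=-\bar w+\lambda\Big(\bar v-\frac{N-1}{N}\,\bar u\Big).$$

Hence $q(-\bar w)\ge\theta(\gamma-e)-e$, which gives the second.

*Step 3. Construction of $\psi$.*

Regard $\varphi$ as a map on $T\times[0,1]$. By uniform continuity, there are $0=s_0<\dots<s_l=1$ such that

$$\|\varphi(t,s)-\varphi(t,s_j)\|\le\sigma\qquad(t\in T,\ s_j\le s\le s_{j+1}).$$

For each $j$, the induction hypothesis gives $u_j\in\mathcal D$ with $q(u_j-\varphi(\cdot,s_j))\le\sigma$ and $q(\varphi(\cdot,s_j)-u_j)\ge\gamma-\sigma$.

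Fix $j<l$ and take $b:=\varphi(\cdot,s_j)$. Then $(u_j,u_{j+1})$ is a $(1,2\sigma)$-link. Starting from the list $u_j,u_{j+1}$, insert between each two neighbors the map given by Step 1, and do this $N-1$ times in all. We obtain a finite list from $u_j$ to $u_{j+1}$ in which any two neighbors, taken in a suitable order, form an $(N,(N+1)\sigma)$-link.

As $s$ runs through $[s_j,s_{j+1}]$, let $\psi(\cdot,s)$ run through the polygonal path with these vertices. On $T\times[s_j,s_{j+1}]$, (2.5) gives

$$q(\psi-\varphi)\le(N+2)\sigma,\qquad q(\varphi-\psi)\ge\gamma-\gamma/N-(2N+3)\sigma.$$

The pieces agree at each $s_j$, where $\psi(\cdot,s_j)=u_j$. So $\psi$ is continuous, and (2.2) follows from (2.3). ∎

**Theorem 2.1.** *Let $A\subset X$ be nonempty with $A^\uparrow$ convex. Then*

$$\inf_{x\in A}g_A(x)\le\chi(A). \tag{2.6}$$

*If, in addition, $C$ is normal with constant $\kappa$, then $\mathbf{proxmin}_C(A\mid\varepsilon)\neq\emptyset$ for every $\varepsilon>\kappa\chi(A)$.*

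**Proof.** The last assertion follows from (2.6) and Proposition 2.1(iv). By Proposition 2.1(i) and (ii), neither side of (2.6) changes when $A$ is replaced by $A^\uparrow$. So we may assume that $A$ is convex.

Suppose that $\chi(A)<r<\gamma<\inf_A g_A$. Choose a finite $F\subset A$ with $A\subset F+B_r+C$, and let $\Sigma\subset A$ be its convex hull. For $y\in A$ put

$$\omega_f(y):=\max\{0,\,r-q(f-y)\},\qquad \Pi(y):=\frac{\sum_{f\in F}\omega_f(y)f}{\sum_{f\in F}\omega_f(y)}.$$

The denominator is positive, so $\Pi:A\to\Sigma$ is continuous. By the convexity of $q$,

$$q(\Pi(y)-y)<r\qquad(y\in A). \tag{2.7}$$

The set $\Sigma$ is compact, convex and finite-dimensional, so there is a homeomorphism $\varphi:[0,1]^k\to\Sigma$ for some $k\ge0$. Apply Lemma 2.1 with $\tau=\gamma-r$, and put $\Psi:=\psi\circ\varphi^{-1}$. Then $\Psi:\Sigma\to A$ is continuous, and $q(x-\Psi(x))\ge r$ for all $x\in\Sigma$.

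By Brouwer's theorem, $x=\Pi(\Psi(x))$ for some $x\in\Sigma$. Now (2.7) with $y=\Psi(x)$ gives $q(x-\Psi(x))<r$, a contradiction. ∎

## 3. Approximate Domination Property

To dominate a given point, we apply Theorem 2.1 to the part of the set that lies almost below it. Since $\chi$ is not monotone under inclusion, this requires an estimate.

**Lemma 3.1.** *Let $E\subset X$, $a\in E$, $r>\chi(E)$ and $\delta>0$. Then $R:=\sup_{y\in E}q(a-y)$ is finite. If $E\cap V_{r+\delta}(a)$ is convex, then $E\cap V_\delta(a)$ is convex and*

$$\chi(E\cap V_\delta(a))\le r\,\frac{R+\delta}{r+\delta}.$$

**Proof.** Choose a finite $F\subset E$ with $E\subset F+B_r+C$. Then $R\le r+\max_{f\in F}q(a-f)$. The set $E\cap V_\delta(a)$ is the intersection of the convex sets $E\cap V_{r+\delta}(a)$ and $V_\delta(a)$.

For $f\in F\cap V_{r+\delta}(a)$, put $f':=(\delta f+ra)/(r+\delta)$. Then $f'\in E$ and $q(f'-a)<\delta$. Given $y\in E\cap V_\delta(a)$, choose $f\in F$ with $q(f-y)<r$. Then $f\in V_{r+\delta}(a)$, and

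$$q(f'-y)\le\frac{\delta\,q(f-y)+r\,q(a-y)}{r+\delta}<r\,\frac{R+\delta}{r+\delta}.$$

The finitely many points $f'$ therefore give the estimate. ∎

**Theorem 3.1.** *Let $C$ be normal with constant $\kappa$. Let $A\subset X$ be nonempty with $A^\uparrow$ convex and $\chi:=\chi(A)<\infty$. Let $a\in A$, $\delta>0$ and $\sup_{y\in A}q(a-y)\le R<\infty$. If*

$$\varepsilon>\kappa\,\chi\,\frac{R+\delta}{\chi+\delta}, \tag{3.1}$$

*then $a\in\mathbf{proxmin}_C(A\mid\varepsilon)+B_\delta+C$.*

*In particular, if $A$ is bounded and (3.1) holds with $R=\operatorname{diam}A$, then*

$$A\subset\mathbf{proxmin}_C(A\mid\varepsilon)+B_\delta+C,$$

*and for every $r>\chi$ there is a finite $P\subset\mathbf{proxmin}_C(A\mid\varepsilon)$ with $A\subset P+B_{r+\delta}+C$.*

**Proof.** Put $D:=A^\uparrow\cap V_\delta(a)$. Apply Lemma 3.1 to $A^\uparrow$, using Proposition 2.1(i), and let $r\downarrow\chi$. We find that $D$ is convex and $\chi(D)<\varepsilon/\kappa$. By Theorem 2.1, $g_D(x)<\varepsilon/\kappa$ for some $x\in D$.

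By Proposition 2.1(i)–(iii), there is $p\in A\cap V_\delta(a)$ with $g_A(p)<\varepsilon/\kappa$. Thus $a\in p+B_\delta+C$, and $p\in\mathbf{proxmin}_C(A\mid\varepsilon)$ by Proposition 2.1(iv).

If $A$ is bounded, then $R=\operatorname{diam}A$ is admissible for every $a\in A$. To obtain $P$, take a finite $F\subset A$ with $A\subset F+B_r+C$ and choose one point $p$ for each $a\in F$. ∎

When $\chi(A)=0$, we can treat a class that also contains the nonconvex sets of Tanaka's theorem.

**Definition 3.1.** A nonempty set $A\subset X$ is *piecewise $C$-convex* if

$$A^\uparrow=(K\cup D_1\cup\dots\cup D_m)^\uparrow$$

for some compact set $K$ and convex sets $D_1,\dots,D_m$. We allow $K=\emptyset$ or $m=0$.

The sets $D_i$ need not be closed or bounded, and nothing is assumed about $\chi(D_i)$.

**Lemma 3.2.** *Let $A$ be piecewise $C$-convex with $\chi(A)=0$, and let $\eta>0$. Every $q$-open set $U$ that meets $A$ contains a point $p\in A$ with $g_A(p)<\eta$.*

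**Proof.** Put $E:=A^\uparrow$. By Proposition 2.1(i) and (ii), it suffices to find $x\in E\cap U$ with $g_E(x)<\eta$.

The set $E$ is the union of the $q$-closed sets $E_0:=K^\uparrow$ and $E_i:=D_i^\uparrow$, $1\le i\le m$. Let $i$ be the least index with $E\cap U\subset E_0\cup\dots\cup E_i$. The set $U\setminus\bigcup_{j<i}E_j$ is $q$-open and meets $E$. Hence there are $a\in E$ and $\delta>0$ such that

$$V_{2\delta}(a)\subset U,\qquad E\cap V_{2\delta}(a)=E_i\cap V_{2\delta}(a). \tag{3.2}$$

Suppose first that $i\ge1$. Then $E\cap V_{r+\delta}(a)$ is convex for $0<r\le\delta$. Letting $r\downarrow0$ in Lemma 3.1 gives $\chi(E\cap V_\delta(a))=0$. Theorem 2.1 and Proposition 2.1(iii) give the required point.

Now suppose that $i=0$. Here the usual descent argument works. By (3.2) and Proposition 2.1(i) and (iii), $g_E=g_K$ on $K\cap V_{2\delta}(a)$. Assume that $g_K\ge\eta$ on this set, and put $\sigma:=\min\{\delta,\eta/4\}$. Since $a\in K^\uparrow$, there is $x_0\in K\cap V_\delta(a)$. Choose successively $x_{n+1}\in K$ with

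$$q(x_{n+1}-x_n)<2^{-n-1}\sigma,\qquad q(x_n-x_{n+1})>\eta/2.$$

The first inequalities keep the sequence in $V_{2\delta}(a)$, so the choice is always possible. For $l>n$,

$$\eta/2<q(x_n-x_l)+q(x_l-x_{n+1})\le\|x_n-x_l\|+\eta/4.$$

This contradicts the compactness of $K$. ∎

**Theorem 3.2.** *Let $C$ be normal and let $A$ be piecewise $C$-convex. The following are equivalent.*

(i) $\chi(A)=0$.

(ii) *For every $\varepsilon>0$ there is a finite $P\subset\mathbf{proxmin}_C(A\mid\varepsilon)$ with $A\subset P+B_\varepsilon+C$.*

(iii) *For every $\varepsilon>0$ there is a finite $Q\subset\mathbf{Inf_s}A$ with $A\subset Q+B_\varepsilon+C$.*

*Suppose that these conditions hold, and that $A\subset F+B_r+C$ for a set $F\subset A$ of $n$ points. Then for all $\varepsilon,\delta>0$ there are $P\subset\mathbf{proxmin}_C(A\mid\varepsilon)$ and $Q\subset\mathbf{Inf_s}A$, each of at most $n$ points, such that*

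$$A\subset P+B_{r+\delta}+C,\qquad A\subset Q+B_{r+\delta}+C. \tag{3.3}$$

**Proof.** Condition (ii) implies (i) by definition. So does (iii), since the points of $Q$ can be replaced by nearby points of $A$. It remains to derive (3.3) from (i), because $r=\delta=\varepsilon/2$ then gives (ii) and (iii).

Fix $f\in F$, and put $p_0:=f$ and $\tau_0:=\delta/2$. For $j\ge1$, use Lemma 3.2 to choose

$$p_j\in A\cap V_{\tau_{j-1}}(p_{j-1})\quad\text{with}\quad g_A(p_j)<2^{-j}.$$

Then choose $0<\tau_j\le2^{-j}$ so small that

$$V_{2\tau_j}(p_j)\subset V_{\tau_{j-1}}(p_{j-1}),\qquad q(p_j-y)\le2^{-j}\quad(y\in A\cap V_{2\tau_j}(p_j)).$$

For $l>j\ge0$ we have $p_l\in V_{\tau_j}(p_j)$. So for $l>j\ge1$, both $q(p_l-p_j)$ and $q(p_j-p_l)$ are at most $2^{-j}$. By (2.1), the sequence converges to some $p\in\mathbf{cl}A$, and $q(p-p_j)\le\tau_j$ for all $j\ge0$.

It follows that $V_{\tau_j}(p)\subset V_{2\tau_j}(p_j)$, and hence $g_A(p)\le\tau_j+2^{-j}$ for all $j\ge1$. Thus $g_A(p)=0$. By Proposition 2.1(iv), $p\in\mathbf{Inf_s}A$, and $p_j\in\mathbf{proxmin}_C(A\mid\varepsilon)$ for large $j$.

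All these points lie in $V_\delta(f)$. For each $f\in F$, put $p$ into $Q$ and one such $p_j$ into $P$. Then (3.3) holds. ∎

By (3.3), requiring the dominating points to be approximately efficient costs no additional points, and only an arbitrarily small additional error. The proof also shows that each point of $Q$ is a limit of lower $\varepsilon_j$-approximately efficient points with $\varepsilon_j\to0$.

We next recover [15, Theorem 3.1]. Normality is not needed here, and the compactness of $\mathbf{Inf_s}A$ turns out to be superfluous.

**Corollary 3.1.** *Let $C$ be acute, and let the nonempty set $A$ satisfy (1.1) and (1.2). Then $A$ is piecewise $C$-convex, $\chi(A)=0$, and condition* (ii) *of Theorem 3.2 holds.*

**Proof.** Put $K:=\mathbf{cl}A\cap(y_0-\mathbf{cl}C)$ and $L:=A\cap K$. By (1.2), $\mathbf{Inf_s}A\subset\mathbf{cl}L$. So (1.1) gives $A^\uparrow=L^\uparrow=(\mathbf{cl}L)^\uparrow$. Since $\mathbf{cl}L$ is compact, $A$ and $L$ are piecewise $C$-convex and $\chi(A)=\chi(L)=0$.

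Let $\varepsilon>0$. By acuteness, $q$ is positive on the compact set

$$H:=\{c\in(K-K)\cap\mathbf{cl}C\mid\|c\|\ge\varepsilon\}.$$

Choose $\eta>0$ with $q\ge\eta$ on $H$, and a finite $F\subset L$ with $A\subset F+B_{\varepsilon/2}+C$. For each $f\in F$, Lemma 3.2 gives $p\in L\cap V_{\varepsilon/2}(f)$ with $g_L(p)<\eta$.

If $y\in A\cap(p-C)$, then $y\in L$ and $q(p-y)<\eta$. Hence $p-y\notin H$, that is, $\|p-y\|<\varepsilon$. The points $p$ form the required set $P$. ∎

In Theorem 3.2 itself, the assumption on the cone cannot be weakened.

**Theorem 3.3.** *If $C$ is not normal, there is a nonempty convex set $A$ with $\chi(A)=0$ and $\mathbf{proxmin}_C(A\mid\varepsilon)=\emptyset$ for all $\varepsilon>0$. Hence conditions* (i) *and* (ii) *of Theorem 3.2 are equivalent for all nonempty convex sets if and only if $C$ is normal.*

**Proof.** Since $C$ is not normal, there are $c_n\in C$ with $\|c_n\|=n$ and $q(c_n)\le2^{-n}$. Let $A$ consist of the points $y=-\sum_n t_nc_n$, where $0\le t_n\le1$ and only finitely many $t_n$ are nonzero. This set is convex.

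The point $f_N:=-\sum_{n\le N}c_n$ belongs to $A$, and $q(f_N-y)\le\sum_{n>N}q(c_n)\le2^{-N}$ for all $y\in A$. So $\chi(A)=0$. On the other hand, for each $y\in A$ and all large $n$, the point $y-c_n$ lies in $A\cap(y-C)$, at distance $n$ from $y$. The last assertion now follows from Theorem 3.2. ∎

**Example 3.1.** We show that the thresholds in Theorems 2.1 and 3.1 cannot be lowered. Since always $\chi(A)\le R$, let $\kappa\ge1$, $\delta>0$ and $0<\rho\le R$ be arbitrary. We construct a set with $\chi(A)=\rho$.

Let $X$ consist of the pairs $(s,u)$, where $s\in\boldsymbol R$ and $u=(u_n)$ is a convergent sequence, with the norm

$$\|(s,u)\|:=\max\Big\{|s|,\ \sup_n|u_n|,\ \kappa\big(\sup_n u_n-\inf_n u_n\big)\Big\}.$$

The cone $C$ of pairs with nonnegative entries is normal with constant $\kappa$, and $q(s,u)=\max\{0,s,\sup_nu_n\}$. Write $\mathbf 1$ for the constant sequence and $e_n$ for the unit sequences. Put

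$$\mu:=\frac{R-\rho}{\rho+\delta},\qquad \gamma:=(\mu+1)\rho=\rho\,\frac{R+\delta}{\rho+\delta},\qquad h(s):=\min\{\mu s+\gamma,\,R\}.$$

Note that $\mu\delta+\gamma=R$. The set

$$A:=\Big\{(s,-u)\ \Big|\ 0\le s\le\rho+\delta,\ \ 0\le u_n\le h(s)\ \text{for all } n,\ \ \lim_n u_n\le\mu s\Big\}$$

is closed, bounded and convex. For $a:=0\in A$ we have $\sup_{y\in A}q(a-y)=R$.

The points $f_s:=(s,-\mu s\mathbf 1)$, $0\le s\le\rho+\delta$, form a compact subset of $A$. For $y=(s,-u)\in A$ and $s':=\min\{s,\delta\}+\rho$, we have $h(s)-\mu s'=\rho$, and so $q(f_{s'}-y)\le\rho$. Thus $\chi(A)\le\rho$. The points $y_n:=(\delta,-Re_n)\in A$ satisfy

$$\liminf_n q(f-y_n)\ge R-\mu(\rho+\delta)=\rho\qquad(f\in A).$$

Hence $\chi(A)=\rho$.

Now let $p=(s,-u)\in\mathbf{proxmin}_C(A\mid\varepsilon)$. The point $p-(0,(h(s)-u_n)e_n)$ lies in $A\cap(p-C)$, at distance $\kappa(h(s)-u_n)$ from $p$. Letting $n\to\infty$, we obtain

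$$\varepsilon\ge\kappa\,(h(s)-\mu s)\ge\kappa\rho,$$

which is the threshold of Theorem 2.1. If moreover $a\in p+B_\delta+C$, then $s<\delta$ and $h(s)-\mu s=\gamma$. So $\varepsilon\ge\kappa\gamma$, which is the threshold (3.1).

**Example 3.2.** Countably many convex pieces cannot be allowed in Theorem 3.2. Let $X=L^\infty(0,\infty)$ with its natural cone, and let

$$A:=\{x_{s,t}\mid s\ge0\ \text{rational},\ t>s\},\qquad x_{s,t}:=t\mathbf 1-\mathbf 1_{(0,s)}.$$

This is a countable union of half-lines. Given $n\ge1$, put $f_j:=x_{j/n,\,(j+1)/n}$ for $0\le j\le n$. If $s\le1$ and $j=\lceil ns\rceil$, then $f_j\le x_{s,t}+(2/n)\mathbf 1$. If $s>1$, then $x_{s,t}\ge0$, so $f_0\le x_{s,t}+(1/n)\mathbf 1$. Hence $\chi(A)=0$.

However, for rational $s'\in(s,t)$ we have $x_{s',t}\le x_{s,t}$ and $\|x_{s',t}-x_{s,t}\|=1$. So $\mathbf{proxmin}_C(A\mid\varepsilon)=\emptyset$ for all $\varepsilon\le1$.

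## 4. Finite Domination and Separation

For convex sets, the condition $\chi(A)=0$ can be tested on the optimal values of the scalarized problems. Let $C^*$ be the cone of continuous linear functionals that are nonnegative on $C$, and put

$$S:=\{\lambda\in C^*\mid\|\lambda\|\le1\},\qquad m_A(\lambda):=\inf_{a\in A}\langle\lambda,a\rangle.$$

The set $S$ is weak\* compact. Durea and Stamate [5, Corollary 2.22] relate weak\* continuity of $m_A$ to cone-boundedness of $A$. In the convex case with a normal cone, it characterizes finite domination by approximately efficient points.

**Corollary 4.1.** *Let $C$ be normal, and let $A$ be nonempty with $A^\uparrow$ convex. The conditions of Theorem 3.2 hold if and only if $m_A$ is finite and weak\* continuous on $S$. If they hold and $A$ is closed, then $A$ has an efficient point.*

**Proof.** If $F\subset A$ is finite and $A\subset F+B_r+C$, then $m_F-r\le m_A\le m_F$ on $S$. So if $\chi(A)=0$, then $m_A$ is a uniform limit of finite weak\* continuous functions.

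Conversely, let $m_A$ be finite and weak\* continuous on $S$, and let $r>0$. The relatively weak\* open sets $\{\lambda\in S\mid\langle\lambda,a\rangle<m_A(\lambda)+r\}$, $a\in A$, cover $S$. Hence $m_F<m_A+r$ on $S$ for some finite $F\subset A$.

Suppose that some $y\in A$ lies outside the open convex set $\operatorname{conv}F+B_r+C$. Separation gives $\lambda\in C^*$ with $\|\lambda\|=1$ and

$$\langle\lambda,y\rangle\le m_F(\lambda)-r<m_A(\lambda),$$

which is impossible. Since $\operatorname{conv}F$ is a compact subset of $A^\uparrow$, it follows that $\chi(A)=\chi(A^\uparrow)\le r$. Thus $\chi(A)=0$.

The last assertion follows from Theorem 3.2(iii). ∎

**Remark 4.1.** These conditions hold for sets that fail the usual compactness hypotheses. Let $D$ be the convex hull of the set $A$ in Example 3.2. If $F\subset A$ is finite and $A\subset F+B_r+C$, then $D\subset\operatorname{conv}F+B_r+C$. So $\chi(D)=0$, and Theorem 3.2 applies to $D$.

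The functional $I(x):=\int_0^1x$ is nonnegative on $D^\uparrow$, and it vanishes at the points $z_n:=\frac1n\mathbf 1-\mathbf 1_{(0,1/n)}\in\mathbf{cl}D$. This has two consequences.

(a) *There is no weakly compact $W$ with $W^\uparrow=D^\uparrow$.* Otherwise $W+C$ is closed, so $z_n\ge w_n$ for some $w_n\in W$. Since $I(w_n)\ge0=I(z_n)$, we have $w_n=z_n$ on $(0,1)$. The functions $\mathbf 1_{(0,1/n)}$ then have a weak cluster point in $L^\infty(0,1)$, which must be their weak\* limit $0$. All their convex combinations have norm one, contrary to Mazur's theorem. In particular, by the proof of Corollary 3.1, $D$ does not satisfy both (1.1) and (1.2).

(b) *Neither $\mathbf{cl}D$ nor $D^\uparrow$ is cone sequentially compact in the sense of [4, 9].* That property would give $y\in D^\uparrow$ with $q(y-z_n)\to0$ along a subsequence. Then $y\le0$ almost everywhere, and $y\le-1/2$ on $(0,1/n)$ for some $n$. This contradicts $I(y)\ge0$.

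## 5. Conclusions

We have replaced the compact section, the domination assumption and the compactness of the infimal set in Tanaka's domination theorem by conditions on the single number $\chi(A)$. For a normal cone with constant $\kappa$, the results are the following.

(i) If $\mathbf{cl}(A+C)$ is convex, lower ε-approximately efficient points exist for $\varepsilon>\kappa\chi(A)$, and one of them dominates a given point with error δ under (3.1). Both thresholds are sharp.

(ii) A piecewise $C$-convex set is dominated to every accuracy by finitely many approximately efficient points exactly when $\chi(A)=0$. In that case it is also dominated to every accuracy by finitely many strictly infimal points.

(iii) In (ii), one needs no more points than for an arbitrary dominating subset with a slightly smaller error.

The equivalence in (ii) fails for every cone that is not normal. Some restriction on the set is also necessary, since it fails for a countable union of half-lines in $L^\infty$.
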